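\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{xspace}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[unicode]{hyperref}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\calD{{\mathcal D}}
\newcommand\calG{{\mathcal G}}
\newcommand\calH{{\mathcal H}}
\newcommand\calL{{\mathcal L}}
\newcommand\binstretch{\textsc{Online Bin Stretching}\xspace}
\newcommand\algo{\textsc{Algorithm}\xspace}
\newcommand\adversary{\textsc{Adversary}\xspace}
\newcommand\regame{\textsc{Real Game}\xspace}
\newcommand\ingame{\textsc{Integer Game}\xspace}
\newcommand\rogame{\textsc{Rounded Game}\xspace}
\newcommand\togame{\textsc{Token Game}\xspace}
\newcommand\tagame{\textsc{Table Game}\xspace}
\newcommand\FF{\textsc{FF}}

\begin{document}
\sloppy

\title{Limits of Computer Search for Online Bin Stretching:\\
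Evaluating a Game State Is PSPACE-Complete for Four Bins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-5ex}
\hrule height 1.5pt
\vspace{4ex}

In \binstretch~\cite{AR}, items are revealed one at a time,
with a promise that all of them can be packed into $m$ unit bins.
Each item has to be placed irrevocably into one of $m$ enlarged bins.
The goal is to minimise their capacity, the \emph{stretching factor}.

For two bins the optimal factor is $4/3$~\cite{KK}.
Algorithms designed by hand achieve $11/8$ for three bins~\cite{B3},
$3/2$ for every $m$~\cite{BA}, and $139/93$ for $m\ge 60000$~\cite{BL}.

For small $m$, much of the progress has come from searching a two-player game
in which sizes are measured with some granularity $k$.
Gabay et al.~\cite{GA}, Böhm and Simon~\cite{BO} and Lhomme et al.~\cite{LR}
found lower bounds by restricting items to integer sizes.
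Lieskovský~\cite{LI} introduced \rogame, whose winning strategies are algorithms,
and improved the upper bounds for four, five and six bins.
Lhomme, Catusse and Brauner~\cite{LC} proved that both searches converge to the optimal factor as $k$ grows.
What decides their reach is therefore the cost of increasing $k$.

A state of these games consists of the bin loads and the \emph{history}, the multiset of items seen so far.
For fixed $m$ there are only polynomially many load vectors,
and dynamic programming checks the promise in time polynomial in $k$.
The one superpolynomial ingredient is the history, which can take $2^{O(\sqrt k)}$ values.
A cache that compares histories gave large savings in~\cite{LI},
and that paper expresses the belief that no fundamental limit had been reached.
One could hope that a better summary of the history would make the evaluation of states polynomial.

We show that this hope fails from four bins on, unless $\mathrm P=\mathrm{PSPACE}$.
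The games are defined in Section~\ref{s:games}.
Both $k$ and the online capacity $s$ are part of the input.

\begin{theorem}\label{t:main}
Fix $m\ge4$ and write all numbers in unary.
Deciding whether \algo wins a given state is PSPACE-complete for \rogame and for \ingame,
and PSPACE-hard for \regame.
The hardness for \ingame and \regame persists if \algo is shown the history in advance
and chooses its own packing of it into empty bins.
\end{theorem}

In particular, unless $\mathrm P=\mathrm{PSPACE}$,
the least capacity that suffices from a given state has no fully polynomial approximation scheme,
although the offline problem with fixed $m$ has one~\cite{SA}.
Our second result needs no complexity assumption.

\begin{theorem}\label{t:memory}
Fix $m\ge4$. In each of the three games and for every $n$, there is a state with $k,s\le n^{O(1)}$
that \algo wins, but from which every winning strategy reaches
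at least $2^n$ different memory contents with one and the same load vector.
\end{theorem}

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Fixed $m\ge4$, worst state of \rogame & Exhaustive search & Our lower bound\\
\hline
Finding the winner & time $2^{O(\sqrt k)}$ & PSPACE-hard\\
Memory contents per load vector & $2^{O(\sqrt k)}$ & $2^{k^{\Omega(1)}}$\\
\hline
\end{tabular}
\end{center}

Our hard states have a non-empty history and a ratio $s/k$ close to 1.
The theorems thus limit methods that can evaluate every state, as the search of~\cite{LI} does.
They do not exclude a method specific to the empty state or to factors of at least $4/3$,
and we leave the case $m=3$ open.

Approximation schemes for competitive ratios in makespan scheduling were given by
Megow and Wiese~\cite{MW} and by Chen, Ye and Zhang~\cite{CYZ}.
The latter ask in what sense finding an optimal online algorithm can be hard.
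PSPACE-completeness is known for online colouring with a precolouring~\cite{KU} and without one~\cite{BV},
and for other online graph games~\cite{FGJ}.
There a graph is available to carry the formula, and the offline problems are already NP-hard.
We have four bins, an offline problem in P, and an opponent who may send items of any size.
To our knowledge no comparable result was known for \binstretch.

\section{Defining the games}\label{s:games}

We scale the offline bins to size $k$ and the online bins to size $s$.
A state of \regame is a pair $(\calL,\calH)$,
where $\calH$ is a multiset of items and $\calL$ lists the loads in a packing of $\calH$ into the online bins.
\adversary may send any positive real item that, together with $\calH$, fits into $m$ bins of size $k$.
\algo places it and loses if a load exceeds $s$.
\algo wins if this never happens.
In \ingame all items are integers.

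In \rogame~\cite{LI}, $\calL$ lists integer fill levels and $\calH$ is a multiset of positive integer classes.
\adversary announces a class $x\in\{0,\dots,k-1\}$ and a set of bins in which the item would overflow.
For class 0, this set consists of all bins and $\calH$ does not change.
The move is legal if $x+\sum\calL<mk$ and the classes in $\calH$, together with $x$, fit into $m$ bins of size $k-1$.
The bin chosen by \algo rises by $x$, or by $x+1$ if it overflows.
\algo loses when a level reaches $s$.
The search in~\cite{LI} postpones the packing test, which does not affect the winner.

We reduce from deciding the truth of a quantified Boolean formula $\Phi$ in prenex conjunctive normal form,
which is PSPACE-complete~\cite{SM}.
The reduction passes through two auxiliary games.

\togame is given by an integer $c$ and a set $\calD$ of integer pairs $(a,w)$ called \emph{demands}.
\adversary sends positive real \emph{tokens}, and \algo either \emph{takes} or \emph{skips} each one.
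Let $\ell$ be the total size taken.
A \emph{subset sum} is the total size of some of the tokens sent so far, whether taken or skipped.
\begin{itemize}
\item A demand $(a,w)$ is \emph{met} if $\ell=a$ and $w$ is a subset sum.
\item \algo is \emph{exposed} if some $(a,w)\in\calD$ has $|a-\ell|\le10$,
and some $(a',w')\in\calD$ with $a'\ge\ell-10$ has $w'$ within 10 of a subset sum.
\end{itemize}

\tagame is given by the free space in each online bin and by a list of vectors called \emph{rows},
whose entries we call \emph{gaps}.
\adversary may send any items, as long as there is a row into whose gaps they can all be packed.
The row is not announced.
\algo loses when an item fits into no online bin.

\section{Encoding a formula in \togame}\label{s:token}

As in Schaefer's reduction for Geography~\cite{SC}, we let the players walk through a chain of diamonds.
Here the position of the walk is the number $\ell$,
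and the values chosen for the variables are recorded only in the history.

\begin{lemma}\label{l:token}
From $\Phi$ we can compute in polynomial time integers $20<c<E$, polynomially bounded in $|\Phi|$,
and a set $\calD\subseteq\{0,\dots,c\}\times\{1,\dots,E\}$ containing a demand with $a=c$, such that:
\begin{enumerate}
\item If $\Phi$ is true, \adversary can force some demand to be met,
using integer tokens of total size less than $E-c$.
\item If $\Phi$ is false, \algo can keep $\ell\le c-2$ and never be exposed,
against any sequence of real tokens.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi$ have variables $z_1,\dots,z_n$ and $r$ non-empty clauses.
We use nodes $0,\dots,N$, where $N=3n+r+4$.
The \emph{choice node} $3i-3$ has arcs to the \emph{literal nodes} $3i-2$ and $3i-1$,
which stand for $z_i$ and $\neg z_i$.
Both of these have an arc to $3i$.
Each of $3n,\dots,N-1$ has an arc to the next node,
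and $3n+j$ is the \emph{clause node} of the $j$-th clause.

Choose integers $\delta_0=0$ and $\delta_1,\dots,\delta_N\in[0,5N^9]$
so that different multisets of five indices have different $\delta$-sums.
The standard greedy choice works.
Indeed, $\delta_i$ only has to avoid equations in which $j\in\{1,\dots,5\}$ copies of it plus $5-j$ earlier values
equal a sum of five earlier values, and there are at most $5N^9$ of these.
Put
\[
K=100N,\qquad \theta=100N^9K,\qquad v_i=i\theta+K\delta_i,\qquad c=v_N,\qquad E=8N\theta.
\]
Then $0\le v_i-i\theta\le\theta/20$.
Two multisets of nodes that have the same size, at most five, and the same $v$-sum are equal,
as we see by padding them with node 0 and reducing modulo $\theta$.

For $i<j$, let the pair $(i,j)$ have \emph{tail} $i$, \emph{head} $j$ and \emph{size} $v_j-v_i$.
A demand of node $i$ is a pair $(v_i,w)$, where $w$ is the total size of a set of one or two arcs.
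We use the following sets.
\begin{itemize}
\item An existential choice node has two demands, one for each outgoing arc.
\item A universal choice node has one demand, consisting of both outgoing arcs.
\item A clause node has one demand for each of its literals,
consisting of its own outgoing arc and the arc leaving that literal's node.
\item Every other node demands its outgoing arc, except that node $N$ demands the arc $(N-1,N)$.
\end{itemize}
Always $w\le3.1\theta$, and no node is both a head and a tail within one demand.

\emph{Suppose that $\Phi$ is true.}
When $\ell=v_i$, \adversary sends the size of an arc leaving $i$.
At an existential node it is the arc prescribed by a winning strategy for $\Phi$.
At a universal node \adversary sends one arc and, if that is skipped, the other.
If \algo takes a token, the walk moves along its arc.
If \algo skips everything offered at a node, a demand of that node is met.
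At a clause node this holds because the arc leaving a true literal was sent earlier.
If the walk reaches $N$, the demand of $N$ is met.
The total size sent is at most $5N\theta<E-c$.

\emph{Suppose that $\Phi$ is false.}
\algo maintains a current node $i$ with $|\ell-v_i|\le10$, starting at node 0.
All arcs leaving $i$ are \emph{permitted}, with two exceptions.
At a universal node only the arc prescribed by a falsifying strategy is permitted.
At a clause node the arc is permitted only if the visited literals satisfy the clause.
A token $p$ is handled by the first rule that applies.
\begin{enumerate}
\item If $\ell+p>c-20$, skip it.
\item If $\ell+p$ is more than 10 away from every $v_j$, take it and skip all later tokens.
\item If $|\ell+p-v_i|\le10$, take it and call it \emph{dust}.
\item Otherwise $|\ell+p-v_j|\le10$ for some $j>i$, and we call the token a \emph{copy} of $(i,j)$.
If $(i,j)$ is a permitted arc, take the token and move to $j$. If not, skip it.
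\end{enumerate}
Clearly $\ell\le c-2$, and \algo cannot be exposed once rule 2 has been used.
The walk never passes a falsified clause, so $i\le N-4$.

Assume that \algo is exposed at node $i$.
Then some set of tokens has total size within 10 of $w$, where $(v_j,w)$ is a demand with $j\ge i$.
Let $D$ be the set of arcs of this demand.
Tokens skipped by rule 1 exceed $3.9\theta$ and copies exceed $0.9\theta$,
so the set consists of dust and at most three copies.
Let $S$ be the multiset of pairs that these copies stand for.
All the dust totals at most $20N$, and each copy is within 20 of the size of its pair.
Hence the sizes of $S$ and $D$ differ by at most $70+20N<K$.
Being multiples of $K$, they are equal.
By the choice of the $v_i$ we get an equality of multisets,
\[
\mathrm{heads}(S)+\mathrm{tails}(D)=\mathrm{tails}(S)+\mathrm{heads}(D).
\]
Thus $\mathrm{tails}(D)\subseteq\mathrm{tails}(S)$ as multisets, and so every tail of $D$ has been visited.
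This forces $j=i$. If $i$ is a clause node, it also shows that the clause is satisfied.

Now $S$ has at least as many pairs leaving $i$ as $D$ has.
Their heads exceed $i$ and so are not tails of $S$.
They must therefore be matched by heads of $D$ that exceed $i$,
and these are exactly the heads of the arcs of $D$ leaving $i$.
It follows that a copy of every arc of $D$ leaving $i$ was sent while the walk was at $i$.
One of these arcs is permitted, so \algo would have left $i$, a contradiction.
\end{proof}

\section{Playing \togame in bins}\label{s:table}

Take $c$, $E$ and $\calD$ from Lemma~\ref{l:token} and let $M=100E$.
We define a \tagame with three online bins $A$, $B$, $C$, whose free spaces are
\[
20M+E,\qquad 41M+c,\qquad 63M.
\]
Taking a token will mean putting it into $B$, and skipping it will mean putting it into $A$.
The rows are
\begin{align*}
R(a,w)&=(20M+a+1,\ \ 21M-a+1,\ \ 22M+w,\ \ 22M+E-w)\qquad\text{for }(a,w)\in\calD,\\
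R_B&=(41M+2,\ \ 41M+2,\ \ 3M+E-2,\ \ 0),\\
R_C&=(63M,\ \ 8M,\ \ 7M,\ \ 7M+E+2).
\end{align*}
Every row has sum $T=85M+E+2$.
The total free space exceeds $T$ by $W=39M+c-2$.
In a \emph{demand row} $R(a,w)$, the first two gaps sum to $41M+2$.
Its gaps are all smaller than $23M$, so each holds at most one item of size at least $12M$.

\begin{lemma}\label{l:adv}
If \algo has received integer tokens of total size less than $E-c$,
and has either put one into $C$ or allowed a demand to be met,
then \adversary wins using integer items.
In particular, \adversary wins if $\Phi$ is true.
\end{lemma}

\begin{proof}
Two threats are available as long as the items sent total at most $E$.
If $C$ is not empty, \adversary wins with an item $63M$, using $R_C$.
If $B$ holds more than $c-2$, \adversary wins with two items $41M+2$, using $R_B$.

Let $(a,w)$ be met.
\adversary sends one more token, bringing the total to exactly $E$.
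It is larger than $c$, so by the two threats we may assume that it goes into $A$ and that $a\le c-2$.
The free spaces are now $20M+a$, $41M+c-a$ and $63M$.
\adversary sends $u=21M-a+1$, which does not fit into $A$.

If $u$ goes into $B$, it leaves $20M+c-1$ there.
\adversary sends $20M+c+1$, $21M-c+1$ and $22M$.
None of these fits into $A$ or $B$, and their sum exceeds $63M$.
The input fits a row $R(c,w')$, with $u$ and all tokens in the fourth gap.

If $u$ goes into $C$, it leaves $42M+a-1$ there.
\adversary sends $20M+a+1$, $22M$ and $22M$.
None of these fits into $A$, and no two fit together into $B$ or into $C$.
The input fits $R(a,w)$, since the tokens split into parts of sizes $w$ and $E-w$.
\end{proof}

The converse needs more work, because \adversary may reorder, shrink and split the intended items.

\begin{lemma}\label{l:alg}
If $\Phi$ is false, \algo wins against arbitrary real items.
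\end{lemma}

\begin{proof}
We write $|A|$, $|B|$, $|C|$ for the volumes added to the three bins.
By $\FF(A,B,C)$ we mean placing an item into the first of the listed bins in which it fits.
A demand $(a,w)$ is \emph{critical} if
\[
E-|A|-1<a<|B|+2.
\]
\algo runs the opening below until it selects one of three endings.

\begin{algorithm}[H]
\caption{One step of the opening, on an item $p$}
\begin{algorithmic}[1]
\State $\ell:=|B|$,\quad $V:=|A|+|B|$,\quad $t:=21M-\ell-1$
\If{$V+p\le E+4$}
\State treat $p$ as a token \Comment{Strategy of Lemma~\ref{l:token}}
\ElsIf{$p$ fits into $A$}
\State put $p$ into $A$
\ElsIf{$C$ is empty and $t<p\le22M-2$}
\State put $p$ into $C$ and call it $q$ \Comment{The opening continues}
\ElsIf{$C$ is not empty and $18M<p\le22M-2$}
\State put $p$ into $C$ and go to Ending 1
\ElsIf{$22M-2<p<22M+E+2-V$ and no demand is critical}
\State put $p$ into $C$ and go to Ending 2
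\Else
\State go to Ending 3, with $p$ as its first item
\EndIf
\end{algorithmic}
\end{algorithm}

Ending 1 uses $\FF(A,C,B)$ and Ending 3 uses $\FF(A,B,C)$.
In Ending 2, items with size in $[12M,t]$ are placed by $\FF(A,B,C)$ and all others by $\FF(C,A,B)$.
As soon as the items smaller than $12M$ received in this ending total at least $3M$,
it \emph{switches} to $\FF(A,C,B)$ for all later items.

From now on $p$ is the item that closes the opening.
The values $\ell$, $V$, $t$ and the word critical refer to the moment when $p$ arrives.
We collect what is known at that moment.
The item $p$ does not fit into $A$.
The free space of $B$ is $F=41M+c-\ell\ge41M+2$.
No demand row has a first gap larger than $F-t=20M+c+1$, and $t>20M+E+1$.
If $q$ exists, then $t<q\le22M-2$, because $t$ never increases.
If $V<E+4$, then all items in $A$ and $B$ are tokens.
If in addition $(a,w)$ is critical, then
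\begin{equation}\label{e:crit}
V>E-3\qquad\text{and}\qquad|a-\ell|<5.
\end{equation}

Suppose for a contradiction that an item $z$ fits nowhere.
Fix a row and a packing of the whole input, including $z$, into its gaps.
The input has volume at most $T$, so the three free spaces sum to at least $W+z$.
Each is smaller than $z$, so any two of them sum to more than $W$.
Consequently, at all times,
\begin{align}
|A|+|B|&<22M+E+2,\label{e:AB}\\
|A|+|C|&<44M+E.\label{e:AC}
\end{align}

\medskip\noindent\textbf{Ending 1.}
Here $p+q>38M$.
A further item would enter $C$ only if it did not fit into $A$,
which would give $|A|+|C|>58M$, contrary to~\eqref{e:AC}.
So $C$ holds only $p$ and $q$.
Let $X$ consist of $z$ and the items put into $B$ during the ending.
The total size of $X$ exceeds $41M+2$, and each of its items exceeds $63M-p-q\ge19M+4$.

The row is not $R_C$, since $p$, $q$ and $X$ would all lie in its first gap.
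Hence no item exceeds $41M+2$, and $X$ has at least two items.
Together with $p$ and $q$ they total more than $82M+4$, which excludes $R_B$.
The row is therefore some $R(a,w)$, and $p$, $q$ and the two items of $X$ occupy one gap each.

The items in the first two gaps total at most $41M+2$, so they are not both in $X$.
If exactly one of them were in $X$, then it, $p$ and $q$ would total at most $(41M+2)+(22M-2)=63M$,
and it would fit into $C$.
So the first two gaps hold $p$ and $q$.
As $q>t$, it is in the second gap and $a<\ell+2$.
The first gap holds $p$, which does not fit into $A$.
Hence $(a,w)$ is critical.

Let $\sigma=41M+2-p-q\ge0$. Both items of $X$ exceed $22M-2+\sigma$.
Consider the volume $V$ that was in $A$ and $B$ when $p$ arrived.
At most $\sigma$ of it lies in the first two gaps,
an amount $S<w+2-\sigma$ lies in the third, and less than $E-w+2-\sigma$ lies in the fourth.
Thus $V<E+4$, so \eqref{e:crit} applies and $S$ is a subset sum of tokens.
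Moreover $S>V-E+w-2>w-5$.
So \algo was exposed, contradicting Lemma~\ref{l:token}.

\medskip\noindent\textbf{Ending 2.}
Here $V<E+4$, so $A$ starts with free space more than $20M-4$.
Call an item \emph{small} if it is smaller than $12M$ and \emph{big} otherwise.
By~\eqref{e:AC}, the free space of $C$ always exceeds $18M$.
So $z>18M$, small items go into $C$ before the switch, and they never go into $B$.

We have $z\le41M+2$, since in $R_C$ the items $z$ and $p$ would share the first gap.
As $z$ does not fit into $B$, some big item $y$ has entered $B$, and $y+z>41M+2$.
By~\eqref{e:AB}, $y$ is the only big item that enters $A$ or $B$ during the ending.
In particular, $A$ receives nothing before the switch.
A big item arriving before the switch either exceeds $t$ or is rejected by $A$.
Either way it is too large for $A$ and exceeds $20M-4$.

Suppose that the switch occurs.
At that moment $C$ holds $p$ and small items totalling between $3M$ and $15M$.
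It holds no other big item, since that would give $|C|>45M-6$, contrary to~\eqref{e:AC}.
It receives nothing afterwards, since an item rejected by $A$ would give $|A|+|C|>45M-2$.
So its free space stays above $25M$.
Thus $z>25M$, and also $y>25M$ if $y$ comes after the switch.

With or without the switch, $y$ and $z$ exceed $20M-4$.
The row is not $R_C$, because $p+y+z>63M$.
It is not $R_B$, because no two of $p$, $y$, $z$ fit together into a gap $41M+2$.
So it is some $R(a,w)$. Then $z<23M$, and the switch does not occur.

The small items in $C$ total less than $3M$, and $p,z<23M$.
Since $z$ does not fit into $C$, that bin holds another big item $e$, possibly $q$.
The items $p$, $e$, $y$, $z$ occupy one gap each, and none of them fits into $A$.
Comparing with the first gap gives $a>E-|A|-1$.
As $(a,w)$ is not critical, $a\ge\ell+2$, so the first two gaps are both at most $t$.
The items in these two gaps are therefore neither $p$ nor $q$,
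and each goes into $B$ if it fits there on arrival.

If $y\le t$, then the item in the first gap fits into $B$ together with $y$, so it must be $y$ itself.
But then the item in the second gap also fits together with $y$, a contradiction.
If $y>t$, then $y$ was rejected by $C$, so $e$ arrived before $y$.
The last two gaps hold $p$ and $y$, so $e$ lies in one of the first two.
It would have gone into $B$, again a contradiction.

\medskip\noindent\textbf{Ending 3.}
Let $X$ consist of $z$ and the items in $C$. Its total size exceeds $63M$.
Every item of $X$ other than $q$ was rejected by both $A$ and $B$.
By~\eqref{e:AB}, the free space of $B$ always exceeds $18M$, so all items of $X$ exceed $18M$.
This excludes $R_C$.
Hence no item exceeds $41M+2$, and $p$ goes into $B$.

Suppose first that $p\le3M+E$.
Then $|A|>17M$, so by~\eqref{e:AB} the free space of $B$ stays above $35M$.
Thus $z>35M$ and the row is $R_B$.
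Since $q+41M+2\le63M$, the set $X$ has two items other than $q$.
The input then has volume more than $17M+2\cdot35M>T$, which is impossible.

So $p>3M+E$.
No further item enters $B$, since an item rejected by $A$ would give $|A|+|B|>23M$, contrary to~\eqref{e:AB}.
Hence every item of $X$ other than $q$ exceeds $F-p\ge41M+2-p$.
In $R_B$, the item $p$ would occupy one of the two large gaps,
and these items would all lie in the other.
Then $X$ would total at most $(41M+2)+(22M-2)=63M$.
So the row is some $R(a,w)$.

Now $F-p<z<23M$ gives $p>18M$.
The set $X$ has at least three items, so it has exactly three, and they and $p$ occupy one gap each.
By~\eqref{e:AB}, $V+p<22M+E+2$.
The tests that $p$ failed in the opening leave two cases.

In the first case $C$ was empty and $p\le t$.
All items of $X$ exceed $F-t$, so $p$ is in the first gap.
Then the item in the second gap is at most $41M+2-p$, a contradiction.

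In the second case $p>22M-2$ and some demand is critical.
Then $V<E+4$, and by~\eqref{e:crit} that demand has its first coordinate within 5 of $\ell$, and $V>E-3$.
The item $p$ lies in a gap $22M+w^*$ with $w^*\in\{w,E-w\}$.
The item in the first gap was rejected by $A$,
and \eqref{e:AB} gives $|A|<E+4-\ell$ at all times.
Therefore $a>\ell-5$.
Let $S$ be the total size of the tokens that share a gap with $p$, so $S<w^*+2$.
The other three gaps sum to $63M+E+2-w^*$ and hold $X$ and the remaining tokens.
This gives $S>V-E-2+w^*>w^*-5$.
So either $S$ or $V-S$ is within 9 of $w$, and \algo was exposed.
This last contradiction completes the proof.
\end{proof}

\section{Building the history}\label{s:history}

We now turn \tagame into a state with identical bins.
The history will have essentially one packing for each row.
Item sizes are written in a large base, as is usual in reductions to packing problems.

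\begin{lemma}\label{l:history}
Fix $m\ge4$. Let $g^0,\dots,g^n\in\mathbb Z^m$, with $n\ge1$, have a common sum $T'$.
Let $U\ge1$ be an integer bounding $|T'|$ and the absolute values of all entries.
In time polynomial in $n$ and $U$ we can construct, in unary, an integer $k$
and a multiset $\calH$ of positive integers with the following property.
Up to permuting the bins, the load vectors of the packings of $\calH$ into $m$ bins of size $k+U$
are exactly the vectors $(k-g^e_1,\dots,k-g^e_m)$ for $e=0,\dots,n$.
\end{lemma}

\begin{proof}
Let $Q=10m(n+1)^2U$.
For $j=1,\dots,m-1$ put $\pi_j=Q^j$ and $\sigma_j=Q^{m+j}$, reading these indices cyclically.
For each such $j$ we create $n$ \emph{counters} of size $\pi_j$, and \emph{selectors}
\[
h_{e,j}=\sigma_j+(n-e)\pi_j+e\,\pi_{j+1}-g^e_j,\qquad e=0,\dots,n.
\]
Let $S$ be the total size of all these items and let $k=10S$.
Put $b_j=\sigma_j+n\pi_j+n\pi_{j+1}$ for $j<m$, and $b_m=S+T'-\sum_{j<m}b_j$.
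We add $m$ \emph{anchors} of sizes $k-b_1,\dots,k-b_m$.
The total size of $\calH$ is $mk-T'$, and $k$ is polynomial in $n$ and $U$.

To realise $g^e$, put anchor $j$ into bin $j$.
For $j<m$ add $h_{e,j}$, then $e$ counters $\pi_j$ and $n-e$ counters $\pi_{j+1}$.
This uses every counter once and gives load $k-g^e_j$.
The remaining selectors go into bin $m$, whose load is then $k-g^e_m$.
Each bin holds a selector, which also shows that $0<b_j\le S+U$.

Conversely, take any packing with loads at most $k+U$.
By the total size, all loads are at least $k-mU$.
Anchors exceed $8S$, so each bin has exactly one, and we number the bins accordingly.
For $j<m$, the other items of bin $j$ sum to within $mU$ of $b_j$.
Dropping the terms $g^e_i$ from their sizes changes this sum by at most $m(n+1)U$ and makes it a multiple of $Q$.
It then equals $b_j$.
No carries occur in base $Q$, since each power has total coefficient at most $(n+1)^2$.
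So bin $j$ holds, besides its anchor, exactly one selector $h_{e_j,j}$,
$e_j$ counters $\pi_j$ and $n-e_j$ counters $\pi_{j+1}$.
There are only $n$ counters $\pi_{j+1}$, so $e_{j+1}\le e_j$ all around the cycle.
Hence all $e_j$ equal a single $e$, and the loads are those of $g^e$.
\end{proof}

\begin{lemma}\label{l:real}
Fix $m\ge4$. From $\Phi$ we can compute in polynomial time, in unary,
integers $k<s$ and a state $(\calL,\calH)$ of \regame with integer items such that:
\begin{enumerate}
\item If $\Phi$ is true, \adversary wins using integer items.
\item If $\Phi$ is false, \algo wins against arbitrary real items.
\item From any packing of $\calH$ into bins of size $s$ whose load vector is not a permutation of $\calL$,
\adversary wins using integer items.
\end{enumerate}
\end{lemma}

\begin{proof}
Pad the rows of Section~\ref{s:table} and the vector $f=(20M+E,\,41M+c,\,63M)$ of free spaces with zeros to length $m$.
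Let $g^1,\dots,g^n$ be the rows multiplied by $m$, and let $g^0_j=mf_j-W$.
All these vectors have sum $mT$.
Apply Lemma~\ref{l:history} with $U=mT$, set $s=k+W$,
and let $\calL$ be the load vector of $g^0$.

The free space of online bin $j$ is $s-(k-g^0_j)=mf_j$.
The vector $g^0$ has a negative entry, so the packings of $\calH$ into bins of size $k$ are those given by $g^1,\dots,g^n$.
Playing from $(\calL,\calH)$ is therefore exactly our \tagame, scaled by $m$.
The first two claims follow from Lemmas~\ref{l:adv} and~\ref{l:alg}.

For the third claim we undo the scaling.
Any other packing corresponds to a row,
and its free spaces exceed the gaps of that row by $W/m<10M$.
If the row is $R_C$, two items $41M+2$ win for \adversary.
Otherwise one item $63M$ wins.
\end{proof}

\section{Consequences for algorithmic search}\label{s:search}

It remains to deal with the overflows of \rogame.
We refine the scale and group the smallest items, in the spirit of the convergence proof of~\cite{LC}.

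\begin{lemma}\label{l:round}
Let $(\calL,\calH)$ be a state of \regame with integer items and integer capacities $k<s$,
and let $\Lambda=4(m+2)s$.
Consider the state $(\Lambda\calL,\Lambda\calH)$ of \rogame with parameters $k'=\Lambda k+1$ and $s'=\Lambda(s+1)$.
If \adversary wins the former using integer items, then \adversary wins the latter.
If \algo wins the former, then \algo wins the latter.
\end{lemma}

\begin{proof}
\adversary replaces an integer item $p$ by class $\Lambda p$ with no overflows.
These moves are legal, and a load of at least $s+1$ becomes a level of at least $s'$.

For \algo, we simulate a winning strategy for \regame scaled by $\Lambda$.
Let $g=2s$.
An item of class $x\ge g$ is passed to the simulation as an item of size $x$ and placed accordingly.
For the smaller classes each bin has a \emph{credit}, initially $(m+1)g$ for one bin and 0 for the others.
Such an item goes into a bin with positive credit, and the rise in level is subtracted from that credit.
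If no credit is positive, we first pass a dummy item of size $g$ to the simulation
and add $g$ to the credit of the bin it chooses.
Credits always exceed $-g$, so one dummy suffices.

We check that the simulated input is legal.
Its items other than dummies fit into $m$ bins of size $k'-1=\Lambda k$.
Let $I$ be the total rise caused by the smaller classes.
The volume rule of \rogame shows that this packing leaves free space at least $I-m+1$.
If $d\ge1$ dummies have been used, then no credit was positive before the last of them,
so $I\ge(d+m)g$.
The free space thus exceeds $dg+m(g-1)$, and the dummies can be added greedily.

Every simulated load is therefore at most $\Lambda s$.
Overflows of the classes $x\ge g$ add at most $\Lambda s/g=\Lambda/2$ to a level.
The smaller classes exceed the dummies in a bin by less than $(m+2)g=\Lambda/2$.
All levels stay below $s'$.
Since \rogame is finite, the winning strategy can be taken to depend only on the current state and item.
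\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Hardness follows from Lemmas~\ref{l:real} and~\ref{l:round}, as PSPACE is closed under complement.
The variant in which \algo packs the history itself follows from the third claim of Lemma~\ref{l:real}.
Both \ingame and \rogame end within $mk$ rounds, and for fixed $m$ moves can be listed and tested in polynomial time.
Depth-first minimax search therefore runs in polynomial space.
\end{proof}

In Lemma~\ref{l:real}, the least online capacity that suffices is at most $s$ if $\Phi$ is false
and at least $s+1$ if $\Phi$ is true.
As $s$ is polynomially bounded, a fully polynomial approximation scheme would decide $\Phi$.

For Theorem~\ref{t:memory}, we let a strategy compute its placement and its new memory content
from the old memory content, the current loads and the current item.
The computation may be arbitrary.

\begin{proof}[Proof of Theorem~\ref{t:memory}]
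Apply the reduction to the false formula
\[
\exists z_1\dots\exists z_n\,\exists y_1\dots\exists y_n\quad
(y_1\vee\dots\vee y_n)\wedge\bigwedge_{i=1}^n\bigl((\neg y_i\vee z_i)\wedge(\neg y_i\vee\neg z_i)\bigr).
\]
\algo wins the resulting state.
Let \adversary send the arcs of a walk through the nodes, suitably scaled.
By Lemma~\ref{l:adv}, and the first part of Lemma~\ref{l:round} in the case of \rogame,
a winning strategy puts no token into $C$ and lets no demand be met.
It must therefore take every token until it skips one at a falsified clause node.
It must skip at such a node eventually, since otherwise it reaches node $N$.

Each of the $2^n$ assignments of $z_1,\dots,z_n$ brings the walk to node $3n$, with the same loads.
Suppose that two assignments, differing in $z_i$, also lead to the same memory content.
Continue both with the same tokens, setting $y_i$ true and every other $y_j$ false.
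The strategy behaves identically in the two plays, so its first skip is at the same clause node.
But the only falsified clause is $\neg y_i\vee z_i$ in one play and $\neg y_i\vee\neg z_i$ in the other,
a contradiction.
\end{proof}

Theorem~\ref{t:memory} also bounds the cache of~\cite{LI}.
For each load vector $\calL$, that cache stores a set $\calG_\calL$ of won histories.
It accepts a new history $\calH$ if the items of a stored one can be packed into bins whose sizes are the items of $\calH$.
Every future that is legal after $\calH$ is then legal after the stored history.
A completed search thus yields a winning strategy that remembers only one element of $\calG_\calL$,
or nothing if the loads alone already guarantee a win.
On the states of Theorem~\ref{t:memory}, some $\calG_\calL$ must contain $2^{k^{\Omega(1)}}$ histories.
This remains true if the First-fit-decreasing comparison is replaced by an exact one,
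and for every order in which the moves are explored.

\end{document}
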